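\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Half-spaces are asymptotically the hardest sets\\ for a Gaussian field to hit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centred Gaussian field with unit variances on a finite set, let $w$ be its expected maximum, and let $\X$ be the $\R^k$-valued field formed by $k$ independent copies of $X$. We show that $\X$ takes a value in any given Borel set of standard Gaussian measure at least $e^{-(1-\eps)w^2/2}$, except with probability at most $Ce^{-cw^2}$, where $c$ and $C$ depend only on $\eps$. Nothing is assumed about the correlations, and half-spaces show that the exponent is optimal for every sequence of fields with $w\to\infty$. For non-negative correlations the statement follows from an inequality of Neeman, which is false without that assumption. We deduce that if the maximum of $N$ such variables has the same leading order as in the independent case, then so does the logarithm of the number of values in any given set of measure at least $N^{-1+\delta}$. We also obtain a Dvoretzky--Milman theorem with no convex hull and with exponential precision.
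\end{abstract}

\section{Introduction and main result}

Many Gaussian fields have the same extremes as a family of independent variables. Hartung, Klippel and M\"onch \cite{HKM} recently proved this for the zero-average Gaussian free field (GFF) on random regular graphs, by interpolating between the point process of the field and that of an independent family. Like the classical criterion of Berman \cite{Ber}, their comparison requires the correlations to decay. In this article we ask what survives of such a comparison when nothing is known about the correlations. A family of $N$ independent standard Gaussians has maximum close to $\sqrt{2\log N}$, and it hits any given set of measure much larger than $1/N$. We show that, on the exponential scale, every field with unit variances and expected maximum $w$ hits sets at least as well as $e^{w^2/2}$ independent variables do.

For half-lines, the size of the level sets of general Gaussian fields was studied by Chatterjee, Dembo and Ding \cite{CDD}. Exponentially small targets appear in number partitioning and vector balancing \cite{KKLO,TMR} and in the local energy statistics of spin glasses \cite{BK}. There they are handled by moment computations that use the overlap structure of the model.

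The closest earlier result is due to Neeman \cite{Nee}, extending \cite{Bor,BS,IM}. It states that if all correlations are non-negative, then the probability of avoiding sets of given measures is largest for parallel half-spaces (Lemma~\ref{lem:neeman} below). For such fields our main theorem is a direct consequence. The inequality already fails for the two variables $X_2=-X_1$. Negative correlations are unavoidable for zero-average fields, since each row of the covariance matrix sums to zero. Nor can they be removed by passing to a subfamily: for the canonical field on the unit sphere of $\R^n$, a subfamily with correlations at least $-\delta$ has diameter at most $\sqrt{2+2\delta}$, so its expected maximum is at most $\sqrt{(1+\delta)n/2}$, against $(1+o(1))\sqrt n$ for the whole sphere.

Throughout, $X=(X_i)_{i\in V}$ is a centred Gaussian field on a finite set $V$, and
\[
  w(S):=\E\max_{i\in S}X_i\quad(\emptyset\ne S\subset V),\qquad w:=w(V).
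\]
For $k\ge1$ we let $\X_i=(X_i^1,\dots,X_i^k)\in\R^k$, where $X^1,\dots,X^k$ are independent copies of $X$. The standard Gaussian measure on $\R^k$ is denoted by $\gamma_k$.

\begin{theorem}[Hitting threshold]\label{thm:main}
For every $\eps\in(0,1)$ there are $c,C\in(0,\infty)$, depending only on $\eps$, with the following property. Suppose that $X$ has variances $\sigma_i^2\in(0,1]$. Let $k\ge1$, and let $A_i\subset\R^k$, $i\in V$, be Borel sets with
\begin{equation}\label{eq:hyp}
  \P(\X_i\in A_i)\ \ge\ \exp\Big(-(1-\eps)\frac{w^2}{2\sigma_i^2}\Big),\qquad i\in V.
\end{equation}
Then
\[
  \P\big(\X_i\notin A_i\text{ for all }i\in V\big)\ \le\ Ce^{-cw^2}.
\]
\end{theorem}

For unit variances and a single target $A$, condition \eqref{eq:hyp} reads $\gamma_k(A)\ge e^{-(1-\eps)w^2/2}$. By concentration of the maximum, a half-space of measure $e^{-(1+\eps)w^2/2}$ is missed with probability tending to one as $w\to\infty$. The exponent is therefore optimal for every sequence of such fields. The theorem concerns the exponential scale only, and we do not determine the width of the transition.

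The first consequence is that $w^2/2$ behaves like an entropy: a constraint of probability $p$ lowers it by at most $\log(1/p)$, up to an error that is small compared with $w^2$.

\begin{corollary}[Number of values in a set]\label{cor:count}
Let $\eps\in(0,1)$, let $X$ have unit variances, and let $A\subset\R^k$ be a Borel set with $\gamma_k(A)\ge e^{-(1-\eps)w^2/2}$. With probability at least $1-Ce^{-cw^2}$, the set $S_A=\{i:\X_i\in A\}$ is non-empty and
\[
  \frac{w(S_A)^2}{2}\ \ge\ (1-\eps)\frac{w^2}{2}-\log\frac1{\gamma_k(A)},
  \qquad
  |S_A|\ \ge\ \gamma_k(A)\,e^{(1-\eps)w^2/2}.
\]
Here $w(S_A)$ is the deterministic function $w(\cdot)$ evaluated at $S_A$, and $c,C$ depend only on $\eps$. In particular, if $|V|=N\to\infty$ and $w\sim\sqrt{2\log N}$, then for any Borel sets $A=A_N$ with $\gamma_k(A)\ge N^{-1+\delta}$, where $\delta>0$ is fixed,
\[
  |S_A|=N^{1+o(1)}\gamma_k(A)\qquad\text{in probability.}
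\]
\end{corollary}

The last statement extends the count of high points in \cite{CDD} from half-lines to all Borel sets. By \cite{HKM}, it applies to the normalised zero-average GFF on a typical random regular graph. Its only input is the leading order of the maximum, so it applies equally to strongly correlated fields for which that order is $\sqrt{2\log N}$.

The second consequence is geometric. Let $T$ be a non-empty subset of the unit ball of $\R^n$, let $w=\E\sup_{x\in T}\langle g,x\rangle$ be its Gaussian width, and let $G$ be a $k\times n$ matrix of independent standard Gaussians. The Dvoretzky--Milman theorem says that the \emph{convex hull} of $GT$ is close to the ball of radius $w$ when $k\ll w^2$; see \cite[Section~11.3]{Ver}. We find that $GT$ itself is exponentially dense in a slightly smaller ball.

\begin{corollary}[Dvoretzky--Milman theorem without convexity]\label{cor:dm}
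For $\eps\in(0,1)$ there are $b,c,C\in(0,\infty)$, depending only on $\eps$, such that each of the following statements holds with probability at least $1-Ce^{-cw^2}$.
\begin{enumerate}[(i)]
\item For a given $a\in\R^k$ with $|a|^2+2k\le(1-\eps)w^2$,
\[
  \inf_{x\in T}\|Gx-a\|_\infty\ \le\ \exp\Big(1-\frac{(1-\eps)w^2-|a|^2}{2k}\Big).
\]
\item If $k\le bw^2$, then every point of the centred Euclidean ball of radius $(1-\eps)w$ in $\R^k$ is within distance $4w\,e^{-bw^2/k}$ of $GT$.
\end{enumerate}
\end{corollary}

For fixed $k$, a union bound shows that the exponent in (i) is attained by a large orthonormal system. For $a=0$, part (i) is a vector balancing theorem over an arbitrary set of admissible colourings. For the full cube $\{\pm n^{-1/2}\}^n$ it gives the rate $e^{-n/(\pi k)}$, while the true rate for $k=o(n)$ is $2^{-n/k}$ \cite{KKLO,TMR}.

The proof of Theorem~\ref{thm:main} has three ingredients.
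\begin{itemize}
\item[(1)] A comparison principle for Lipschitz test functions, proved in Section~2. We run Neeman's interpolation against a perturbed field for which the total effect of the negative correlations is exponentially small. The error grows only logarithmically in the Lipschitz constant.
\item[(2)] A second-moment argument, given in Section~3, which passes from Lipschitz functions to Borel sets when the variables are not too close to one another.
\item[(3)] A decomposition into small clusters, given in Section~4.1. Either a well-separated subfamily carries almost the whole maximum, or each cluster is rich enough to turn a near miss into a hit.
\end{itemize}
The theorem is proved in Section~4.2 and the corollaries in Section~4.3.

\section{A Gaussian comparison principle}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a vector with law $\gamma_k$. For $h\ge0$ we have $\Phi(-h)\le\frac12e^{-h^2/2}$. We freely use the Sudakov--Fernique and Gaussian isoperimetric inequalities, as well as Gaussian concentration \cite{Led,Ver}. The latter states that the maximum $M$ of a finite centred Gaussian family with variances at most $\sigma^2$ satisfies $\E e^{t(M-\E M)}\le e^{t^2\sigma^2/2}$ for $t\in\R$. Hence $\Var M\le\sigma^2$, and for $u\ge0$ and any $m$ such maxima on one probability space,
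\begin{equation}\label{eq:conc}
  \P\big(\pm(M-\E M)\ge u\big)\le e^{-u^2/(2\sigma^2)},
  \qquad
  \E\max_{l\le m}(M_l-\E M_l)\le\sigma\sqrt{2\log m}.
\end{equation}

Until the last step of Section~4.2, the field $X$ has unit variances. We write $X_i=\langle g,x_i\rangle$ and $\X_i=Gx_i$, with unit vectors $x_i\in\R^n$ and a standard Gaussian vector $g$, and we put $q_{ij}=\langle x_i,x_j\rangle$. Let $\mathbf B(t)$ be a $k\times n$ matrix of independent Brownian motions with $\mathbf B(1)=G$, let $(\F_t)$ be its filtration, and set $B_i(t)=\mathbf B(t)x_i$.

\begin{theorem}\label{thm:comp}
For every $\eps\in(0,1)$ there are $c,C\in(0,\infty)$ with the following property. Let $W\ge w$, $h\le w-\eps W$ and $L\ge1$. Let $\psi_i:\R^k\to\R$ be $L$-Lipschitz functions with $\E\,\Phi(\psi_i(Z))\ge\Phi(-h)$, and put $\Psi_i=\psi_i(\X_i)$. Then, outside an event of probability at most $C\log(eL)\,e^{-cW^2}$, both of the following hold:
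\begin{enumerate}[(a)]
\item $\max_i\Psi_i\ge-W-3$;
\item $\max_i\Phi(\Psi_i)\ge1-e^{-cW^2}$ or $\sum_i\Phi(\Psi_i)\ge\frac12e^{cW^2}$.
\end{enumerate}
\end{theorem}

We prepare the proof with three lemmas. The first is a standard gradient bound, cf.\ \cite{BL}.

\begin{lemma}\label{lem:grad}
Let $f:\R^k\to[0,1]$ be Borel with $0<\E f(Z)<1$, let $s>0$, and put $u(y)=\E f(y+\sqrt sZ)$. Then $\Phi^{-1}\circ u$ is $s^{-1/2}$-Lipschitz. If $f=\Phi\circ\psi$ with $\psi$ an $L$-Lipschitz function, then $\Phi^{-1}\circ u$ is also $L$-Lipschitz.
\end{lemma}

\begin{proof}
Let $I=\varphi\circ\Phi^{-1}$, so that $\nabla(\Phi^{-1}\circ u)=\nabla u/I(u)$. For a unit vector $v$ we have $v\cdot\nabla u(y)=s^{-1/2}\E[f(y+\sqrt sZ)\,v\cdot Z]$. Among $[0,1]$-valued functions of $Z$ with mean $u(y)$, the covariance with $v\cdot Z$ is largest for the indicator of a half-space, where it equals $I(u(y))$. This proves the first claim. In the second case $|\nabla f|\le L\,I(f)$ almost everywhere, and concavity of $I$ gives $|\nabla u|\le L\,I(u)$.
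\end{proof}

The next lemma is Neeman's computation \cite{Nee}, written in the language of stochastic calculus as in \cite{Eld}. We allow the comparison field to differ from $X$, and we shift the level by $\lambda$. Let $Y=(Y_i)_{i\in V}$ be a non-degenerate centred Gaussian vector with unit variances and covariance matrix $r=(r_{ij})$. For $b\in\R^V$ put
\[
  K(b):=\P(Y_i\le b_i\text{ for all }i),\qquad K_i:=\partial_iK,\qquad K_{ij}:=\partial_i\partial_jK.
\]
Then $0<K_i\le1$, and $K_{ij}\ge0$ for $i\ne j$. For $\lambda\ge0$ define
\[
  \beta(\lambda):=\sup_{b\in\R^V}\ \sum_{i}\Big(\sum_{j\ne i}\big(|q_{ij}|-r_{ij}\big)K_{ij}(b)-\lambda K_i(b)\Big)^+ .
\]

\begin{lemma}\label{lem:interp}
Let $\psi_i:\R^k\to\R$ be $L$-Lipschitz with $L\ge1$. Put $\Psi_i=\psi_i(\X_i)$ and $z_i=\Phi^{-1}(\E\,\Phi(\Psi_i))$. Then
\[
  \E\,K\big((\lambda-\Psi_i)_{i}\big)\ \le\ K\big((\lambda-z_i)_{i}\big)+\beta(\lambda)\big(\tfrac12+\log L\big).
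\]
\end{lemma}

\begin{proof}
The density $p$ of $Y$ satisfies $\sum_jr_{ij}\partial_jp(y)=-y_ip(y)$. Setting $y_i=b_i$ and integrating over $y_j\le b_j$, $j\ne i$, gives
\begin{equation}\label{eq:Kii}
  K_{ii}=-b_iK_i-\sum_{j\ne i}r_{ij}K_{ij}.
\end{equation}
Let $u_i(t,y)=\E\,\Phi(\psi_i(y+\sqrt{1-t}\,Z))$ and $z_i(t)=\Phi^{-1}(u_i(t,B_i(t)))$. This is a continuous process with $z_i(0)=z_i$ and $z_i(1)=\Psi_i$. Since $u_i(t,B_i(t))$ is a martingale, It\^o's formula and Lemma~\ref{lem:grad} give, for $t<1$,
\[
  \mathrm dz_i(t)=v_i\cdot\mathrm dB_i+\tfrac12z_i(t)|v_i|^2\dd t,
  \qquad |v_i|^2\le\min\{L^2,(1-t)^{-1}\},
\]
where $v_i=\nabla_y(\Phi^{-1}\circ u_i)(t,B_i(t))$. Put $b_i(t)=\lambda-z_i(t)$. By \eqref{eq:Kii}, twice the drift of $K(b(t))$ equals
\begin{align*}
  &\sum_i|v_i|^2\big(K_{ii}-z_i(t)K_i\big)+\sum_{i\ne j}q_{ij}(v_i\cdot v_j)K_{ij}\\
  &\qquad=-\sum_i|v_i|^2\Big(\lambda K_i+\sum_{j\ne i}r_{ij}K_{ij}\Big)+\sum_{i\ne j}q_{ij}(v_i\cdot v_j)K_{ij}.
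\end{align*}
Because $q_{ij}\,v_i\cdot v_j\le\frac12|q_{ij}|(|v_i|^2+|v_j|^2)$, this is at most $\beta(\lambda)\min\{L^2,(1-t)^{-1}\}$. The integral of the minimum over $[0,1]$ is $1+2\log L$. The martingale part of $K(b(t))$ has a bounded integrand, so the claim follows by taking expectations.
\end{proof}

We now choose $Y$. The following lemma is the main new step. It is inspired by Talagrand's positivity principle for spin glasses (see \cite{Pan}), in which a small perturbation makes negative overlaps rare. We need a bound that is exponentially small and uniform in $b$, and we obtain it from a single Cameron--Martin shift.

\begin{lemma}\label{lem:pos}
Suppose that $X$ is non-degenerate. Let $d\ge16$ be an integer and $D=2^{d+2}$. Then $Y$ can be chosen so that $(1-8/d)w\le\E\max_iY_i\le w$ and
\[
  \beta(\lambda)\ \le\ (2d+1)(w+2)\,D\,e^{-\lambda^2/(2D^2)}\qquad\text{for all }\lambda\ge0.
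\]
\end{lemma}

\begin{proof}
\emph{Step 1: the comparison field.}
Put $\eta=4/d$, $\alpha_1=1-2\eta$, $\alpha_2=\eta/d$ and $\alpha_0=1-\alpha_1-\alpha_2\ge\eta$. Let $\Xi$ be a centred Gaussian field on the unit sphere of $\R^n$ with covariance $\big(\frac{1+\langle x,y\rangle}2\big)^{d+1}$, and let $\xi$ be standard normal, with $X,\Xi,\xi$ independent. Define
\[
  Y_i=\sqrt{\alpha_0}\,\xi+\sqrt{\alpha_1}\,X_i+\sqrt{\alpha_2}\,\Xi(x_i).
\]
This vector is non-degenerate and has unit variances. Since $1-(\frac{1+q}2)^{d+1}\le d(1-q)$ on $[-1,1]$, we have $1-r_{ij}\le(1-\eta)(1-q_{ij})$, that is,
\begin{equation}\label{eq:r}
  r_{ij}\ \ge\ q_{ij}+\eta(1-q_{ij}).
\end{equation}
The Sudakov--Fernique inequality gives $\E\max_iY_i\le w$. Jensen's inequality, applied conditionally on $X$, gives $\E\max_iY_i\ge\sqrt{\alpha_1}\,w\ge(1-8/d)w$.

\emph{Step 2: a shift that sees the negative correlations.}
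Consider the polynomial
\[
  \pi(q)=\frac\eta2(1-q)^{d+1}-\eta(1-q).
\]
It vanishes at $1$. It is non-positive on $[-\frac1{2d},1]$, because $(1+\frac1{2d})^d\le2$. Moreover $\frac\eta2(1+s)^{d+1}\ge2s$ for $s\ge0$, so \eqref{eq:r} yields
\begin{equation}\label{eq:pi}
  |q_{ij}|-r_{ij}\ \le\ 2q_{ij}^--\eta(1-q_{ij})\ \le\ \pi(q_{ij}).
\end{equation}
Fix $i$ and let $m=(\pi(q_{ij}))_{j\in V}$. Then $m_j=\Cov(U,Y_j)$ for
\[
  U=\eta\big(2^d\alpha_2^{-1/2}\,\Xi(-x_i)+\alpha_1^{-1/2}X_i-\alpha_0^{-1/2}\xi\big).
\]
Consequently,
\[
  \langle m,r^{-1}m\rangle=\Var\big(\E[U\mid Y]\big)\le\Var U\le4^{d+1}+2\le D^2 .
\]

Write $j\sim i$ if $j\ne i$ and $q_{ij}\ge-\frac1{2d}$. For $b\in\R^V$ put
\[
  a_i=\frac1{K_i(b)}\sum_{j\ne i}\pi(q_{ij})K_{ij}(b),
  \qquad
  \widetilde K_i(b)=\varphi(b_i)\,\P\big(Y_j\le b_j\text{ for all }j\sim i\,\big|\,Y_i=b_i\big).
\]
As $m_i=0$, the quantity $K_i(b+sm)$ is the integral of
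\[
  p(y+sm)=p(y)\exp\big(-s\langle y,r^{-1}m\rangle-\tfrac12s^2\langle m,r^{-1}m\rangle\big)
\]
over $\{y:y_i=b_i,\ y_j\le b_j\text{ for }j\ne i\}$. Hence $s\mapsto\log K_i(b+sm)+\frac12s^2D^2$ is convex, and its derivative at $0$ is $a_i$. On the other hand, $m_j\le0$ for $j\sim i$. For $s\ge0$ we therefore have
\[
  K_i(b)\,e^{sa_i-s^2D^2/2}\ \le\ K_i(b+sm)\ \le\ \widetilde K_i(b).
\]
If $a_i>\lambda$, we choose $s=a_i/D^2$ and obtain $K_i\le\widetilde K_ie^{-a_i^2/(2D^2)}$. For $a\ge\lambda$ we have $(a-\lambda)e^{-a^2/(2D^2)}\le De^{-\lambda^2/(2D^2)}$. Together with \eqref{eq:pi}, this gives
\begin{equation}\label{eq:beta}
  \beta(\lambda)\ \le\ \sup_b\sum_i(a_i-\lambda)^+K_i(b)\ \le\ De^{-\lambda^2/(2D^2)}\sup_b\sum_i\widetilde K_i(b).
\end{equation}

\emph{Step 3: there are few local maxima.}
We bound the last sum by a local version of Nazarov's argument \cite{Naz}. Let
\[
  E_i=\{Y_i>b_i\text{ and }Y_j-b_j<Y_i-b_i\text{ for all }j\sim i\}.
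\]
If $l$ of these events occur, the corresponding unit vectors have pairwise inner products below $-\frac1{2d}$. The squared norm of their sum is then at most $l-l(l-1)/(2d)$, so $l\le2d+1$.

The variables $Y_j-r_{ij}Y_i$ are independent of $Y_i$. The event that $Y_j-r_{ij}Y_i\le b_j-r_{ij}b_i$ for all $j\sim i$ has probability $\widetilde K_i(b)/\varphi(b_i)$. Since $r_{ij}<1$, its intersection with $\{Y_i>b_i\}$ lies in $E_i$. Using $\varphi(t)\le(1+t^+)\Phi(-t)$, we find $\widetilde K_i(b)\le(1+b_i^+)\P(E_i)$. On $E_i$ we have $b_i<Y_i$, and so
\[
  \sum_i\widetilde K_i(b)\le\E\sum_i(1+Y_i^+)\mathbf 1_{E_i}\le(2d+1)\big(1+\E\max_iY_i^+\big)\le(2d+1)(w+2).
\]
Inserting this into \eqref{eq:beta} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
By increasing $C$ we may assume that $W$ is large in terms of $\eps$. Replace $X_i$ by $\sqrt{1-s}\,X_i+\sqrt s\,\xi_i$, with independent standard normal $\xi_i$, and let $s\downarrow0$. The marginal laws do not change, the expected maximum converges, and (a) and (b) are closed conditions. It therefore suffices to treat non-degenerate $X$ under the weaker assumptions $w\le W+1$ and $h\le w-\eps W+1$.

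Take $Y$ from Lemma~\ref{lem:pos} with $d=\lceil32/\eps\rceil$, and let $\lambda=\eps W/4$. Then $\E\max_iY_i-h-\lambda\ge\eps W/2-2$. In Lemma~\ref{lem:interp} we have $z_i\ge-h$, so that lemma and \eqref{eq:conc} give
\[
  \E\,K\big((\lambda-\Psi_i)_i\big)\le\P\big(\max_iY_i\le h+\lambda\big)+\beta(\lambda)\log(eL)\le C\log(eL)\,e^{-cW^2}.
\]
We may assume $c\le\eps^2/128$, so that $cW^2\le\lambda^2/8$. By Markov's inequality, it remains to check that $K((\lambda-\Psi_i)_i)\le\frac12$ implies (a) and (b).

If (a) fails, then $K((\lambda-\Psi_i)_i)\ge\P(\max_iY_i\le W+3)\ge\frac34$, a contradiction. For (b), the union bound gives $\sum_i\Phi(\Psi_i-\lambda)\ge\frac12$. If some $\Psi_i\ge\lambda/2$, the first alternative in (b) holds. Otherwise we use that $\Phi(z-\lambda)/\Phi(z)$ increases in $z$, by log-concavity of $\Phi$. For $z\le\lambda/2$ this ratio is at most $\Phi(-\lambda/2)/\Phi(\lambda/2)\le e^{-\lambda^2/8}$, which gives the second alternative.
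\end{proof}

We also need Neeman's inequality itself, which we recover from Lemma~\ref{lem:interp} for completeness.

\begin{lemma}[\cite{Nee}]\label{lem:neeman}
Suppose that $q_{ij}\ge0$ for all $i,j$. Let $A_i$ be Borel sets with $\gamma_k(A_i)=\Phi(-h_i)$, $h_i\in\R$. Then
\[
  \P(\X_i\notin A_i\text{ for all }i)\ \le\ \P(X_i\le h_i\text{ for all }i).
\]
\end{lemma}

\begin{proof}
By inner regularity we may assume that the $A_i$ are closed. The condition on the left is then open and the one on the right is closed, so the approximation above reduces the claim to non-degenerate $X$. With $r=q$ we have $\beta(0)=0$. Apply Lemma~\ref{lem:interp} to $\psi_i=\sqrt L-L\dist(\cdot,A_i)$ and let $L\to\infty$.
\end{proof}

\section{Hitting for separated fields}

Theorem~\ref{thm:comp} resolves the targets down to a doubly exponentially small scale. We now show that, for a separated field, the finer structure of the targets is almost uncorrelated between different sites.

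\begin{prop}\label{prop:sep}
For $\eps\in(0,1)$ and $C_0<\infty$ there are $c,C\in(0,\infty)$ with the following property. Let $W\ge w$, $h\le w-\eps W$ and $e^{-C_0W}\le\rho\le1$. Suppose that
\[
  |V|\le e^{1/\rho^2},\qquad |q_{ij}|\le1-\rho^2/2\quad\text{for }i\ne j.
\]
If $\gamma_k(A_i)=\Phi(-h)$ for all $i$, then $\P(\X_i\notin A_i\text{ for all }i)\le Ce^{-cW^2}$.
\end{prop}

\begin{proof}
We may assume that $W$ is large. Let $N=|V|$, let $c_1$ be the constant $c$ of Theorem~\ref{thm:comp}, and put
\[
  u_i(t)=\P(\X_i\in A_i\mid\F_t),\qquad S(t)=\sum_iu_i(t).
\]
Then $S$ is a martingale, and we have to bound $\P(S(1)=0)$. Set
\[
  \theta=\frac{\rho^2}{2N^2},\qquad J=\lceil e^{c_1W^2/2}\rceil,\qquad t_m=1-\theta^m .
\]
Both $\log(1/\theta)$ and $\log(1+N)$ are at most $4\rho^{-2}\le4e^{2C_0W}$.

We first find an interval on which $S$ is unlikely to drop. The numbers $\E\log(1+S(t_m))$ lie in $[0,\log(1+N)]$. Hence there is $m\in\{1,\dots,J\}$ such that, for $t=t_m$ and $t'=t_{m+1}$, the ratio $R=(1+S(t'))/(1+S(t))$ satisfies $\E[-\log R]\le\log(1+N)/J$. Now $\E R=1$, while $R-1-\log R$ is non-negative and exceeds $\frac16$ if $R\le\frac12$. Therefore
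\begin{equation}\label{eq:R}
  \P(R\le\tfrac12)\le24\,e^{2C_0W}/J .
\end{equation}

Next, the function $\psi_i(y)=\Phi^{-1}\big(\P(\sqrt t\,y+\sqrt{1-t}\,Z\in A_i)\big)$ is $\theta^{-J/2}$-Lipschitz by Lemma~\ref{lem:grad}, and $u_i(t)=\Phi(\psi_i(B_i(t)/\sqrt t))$. By Theorem~\ref{thm:comp}(b), outside an event of probability at most $CJe^{2C_0W}e^{-c_1W^2}$ we have
\begin{equation}\label{eq:alt}
  \max_iu_i(t)\ge1-e^{-c_1W^2}\qquad\text{or}\qquad S(t)\ge\tfrac12e^{c_1W^2}.
\end{equation}
In the first case, $\P(S(1)=0\mid\F_t)\le e^{-c_1W^2}$.

For the second case, condition on $\F_t$ and let $f_i(y)=\mathbf 1\{B_i(t)+\sqrt{1-t}\,y\in A_i\}$. Write $f_i=\sum_{l\ge0}f_i^{(l)}$ for its decomposition by Hermite degree in $L^2(\gamma_k)$. Since $(t'-t)/(1-t)=1-\theta$,
\[
  u_i(1)=\sum_lf_i^{(l)}\Big(\frac{B_i(1)-B_i(t)}{\sqrt{1-t}}\Big),
  \qquad
  u_i(t')=\sum_l(1-\theta)^{l/2}f_i^{(l)}\Big(\frac{B_i(t')-B_i(t)}{\sqrt{t'-t}}\Big).
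\]
By orthogonality of martingale increments and Mehler's formula,
\[
  \E\big[(u_i(1)-u_i(t'))(u_j(1)-u_j(t'))\mid\F_t\big]
  =\sum_lq_{ij}^l\big(1-(1-\theta)^l\big)\langle f_i^{(l)},f_j^{(l)}\rangle .
\]
For $i\ne j$ the coefficients are bounded in absolute value by $\theta l|q_{ij}|^l\le\theta/(1-|q_{ij}|)\le N^{-2}$, and the absolute values of the inner products sum to at most one. For $i=j$ the left-hand side is at most $u_i(t)$. Hence
\[
  \E\big[(S(1)-S(t'))^2\mid\F_t\big]\le S(t)+1 .
\]
If $S(t)\ge2$ and $R>\frac12$, then $S(t')\ge S(t)/4$. In the second case of \eqref{eq:alt}, Chebyshev's inequality therefore gives
\[
  \P\big(S(1)=0,\ R>\tfrac12\mid\F_t\big)\le32/S(t)\le64\,e^{-c_1W^2}.
\]
Adding these bounds and \eqref{eq:R}, we obtain $\P(S(1)=0)\le Ce^{2C_0W-c_1W^2/2}$, which proves the claim.
\end{proof}

\section{Hitting for general Gaussian fields}

\subsection{Small clusters}

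In this subsection $w$ exceeds a sufficiently large universal constant. Diameters of subsets of $V$ refer to the distance $|x_i-x_j|$. We use Talagrand's majorizing measure theorem \cite[Theorem~2.4.1]{Tal} in the following form. There are a universal constant $C_1$ and partitions $\mathcal Q_0,\mathcal Q_1,\dots$ of $V$, with $|\mathcal Q_l|\le2^{2^l}$, such that
\begin{equation}\label{eq:mm}
  \sum_{l\ge0}2^{l/2}\diam Q_l(i)\le C_1w\qquad\text{for all }i\in V,
\end{equation}
where $Q_l(i)$ is the cell of $\mathcal Q_l$ containing $i$. The idea of stopping the chaining at a level where its summand is small is taken from the sparsification theorem of \cite{DNOS}; see also \cite{Nad}.

\begin{lemma}\label{lem:clusters}
There is a universal constant $C_0$ for which the following holds. One can find $\rho\in[e^{-C_0w},w^{-2}]$, a number $w_2\in[0,w]$, a family $\mathcal Q$ of at most $e^{1/\rho^2}$ subsets of $V$, and centres $x_Q\in\{x_i:i\in Q\}$, $Q\in\mathcal Q$, such that
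\begin{enumerate}[(i)]
\item $\diam Q\le\rho$ and $w(Q)\ge w_2$ for all $Q\in\mathcal Q$;
\item $|\langle x_Q,x_{Q'}\rangle|\le1-\rho^2/2$ for $Q\ne Q'$;
\item $w_1:=\E\max_{Q\in\mathcal Q}\langle g,x_Q\rangle$ satisfies $w_1+w_2\ge w-C_0\sqrt{\log w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l_0=\lceil4\log_2w\rceil$ and $J=\lceil C_1w\rceil$. For $l_0\le l<l_0+J$, say that a cell $Q\in\mathcal Q_l$ with $\diam Q\le2^{-l/2}$ has type $(l,\lfloor w(Q)\rfloor)$. By \eqref{eq:mm}, every $i$ lies in a cell that has a type. There are at most $J(w+1)$ types. By \eqref{eq:conc}, the union $V'$ of the cells of some type $(l,w_2)$ satisfies $w(V')\ge w-O(\sqrt{\log w})$.

Put $\rho=2^{-l/2}$, which lies in the required range. There are at most $e^{1/\rho^2}$ cells of the chosen type, and we pick a centre in each. The variable $\max_{i\in Q}\langle g,x_i-x_Q\rangle$ has mean $w(Q)<w_2+1$ and is a maximum of Gaussians with variances at most $\rho^2$. By \eqref{eq:conc}, the expected maximum of the field over the centres is at least $w(V')-w_2-1-\sqrt2$.

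Finally, let $\mathcal Q$ be a maximal subfamily whose centres satisfy $|x_Q\pm x_{Q'}|\ge\rho$ for $Q\ne Q'$ and both signs. This is (ii). Every discarded centre is within distance $\rho$ of some $\pm x_Q$ with $Q\in\mathcal Q$. Two more applications of \eqref{eq:conc} bound the expected maximum over all centres by $w_1+\sqrt{2\log2}+\sqrt2$. This proves (iii).
\end{proof}

Enlarge the ambient space by a unit vector $x_*$ orthogonal to all $x_i$, and define the blurred centres
\[
  \hat x_Q=\sqrt{1-\rho^2}\,x_Q+\rho\,x_*,\qquad \hat X_Q=\langle g,\hat x_Q\rangle,\qquad \hat\X_Q=G\hat x_Q .
\]
The next lemma replaces a cluster by its blurred centre, in exchange for a larger target that only has to be approached. We will use that, for large $w$,
\begin{equation}\label{eq:step}
  \Phi(t)-e^{-w^2}\ge\Phi(t-1)\qquad\text{whenever }|t|\le w+10 .
\end{equation}

\begin{lemma}\label{lem:thick}
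In the setting of Lemma~\ref{lem:clusters}, suppose that $w_2\ge8$, $0\le h\le w$ and $\gamma_k(A_i)=\Phi(-h)$ for all $i$. For every $Q\in\mathcal Q$ there is a Borel set $A_Q^*\subset\R^k$ with $\gamma_k(A_Q^*)\ge\Phi(w_2-h-10)$ and
\[
  \P\big(\dist(\hat\X_Q,A_Q^*)<2\text{ and }\X_i\notin A_i\text{ for all }i\in Q\big)\le e^{-2/\rho^2}.
\]
\end{lemma}

\begin{proof}
For $i\in Q$ put $\mu_i=\langle x_i,\hat x_Q\rangle$ and $\widetilde X_i=X_i-\mu_i\hat X_Q$. The field $\widetilde X$ is independent of $\hat X_Q$. Since $\diam Q\le\rho$,
\[
  \sqrt{1-\rho^2}\,(1-\rho^2/2)\le\mu_i\le\sqrt{1-\rho^2}.
\]
Thus $s_i^2:=\Var\widetilde X_i=1-\mu_i^2$ lies in $[\rho^2,2\rho^2]$, and
\[
  \Cov(\widetilde X_i,\widetilde X_j)=q_{ij}-\mu_i\mu_j\ge(1-\rho^2/2)-(1-\rho^2)>0 .
\]
Write $\widetilde w(S)=\E\max_{i\in S}\widetilde X_i$. Then $\widetilde w(Q)\ge w(Q)-\E\hat X_Q^+\ge w_2-1$.

Define
\[
  \zeta_i(y)=s_i\,\Phi^{-1}\big(\P(\mu_iy+s_iZ\in A_i)\big),
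\]
which is $1$-Lipschitz by Lemma~\ref{lem:grad}. Integrating over $y$ gives
\[
  \Phi(-h)=\int\Phi(\zeta_i/s_i)\dd\gamma_k\le\gamma_k(\zeta_i\ge-1)+\Phi(-1/s_i).
\]
As $\rho\le w^{-2}$, it follows from \eqref{eq:step} that $\gamma_k(\zeta_i\ge-1)\ge\Phi(-h-1)$. The set $D_i=\{\zeta_i\ge7-w_2\}$ contains the $(w_2-8)$-neighbourhood of $\{\zeta_i\ge-1\}$. By Gaussian isoperimetry,
\[
  \gamma_k(D_i)\ge\Phi(w_2-h-9).
\]
Put $Q_y=\{i\in Q:y\in D_i\}$ and
\[
  A_Q^*=\{y\in\R^k:\ Q_y\ne\emptyset,\ \widetilde w(Q_y)\ge\widetilde w(Q)-1\}.
\]

Let $i^*$ be the first maximiser of $\widetilde X$ in some fixed ordering of $Q$. If $y\notin A_Q^*$ and $i^*\in Q_y$, then either $\max_Q\widetilde X\le\widetilde w(Q)-\frac12$ or $\max_{Q_y}\widetilde X\ge\widetilde w(Q_y)+\frac12$. By \eqref{eq:conc}, this has probability at most $2e^{-1/(16\rho^2)}\le e^{-w^2}$. Fubini's theorem gives
\[
  \Phi(w_2-h-9)\le\E\,\gamma_k(D_{i^*})=\int\P(i^*\in Q_y)\,\gamma_k(\mathrm dy)\le\gamma_k(A_Q^*)+e^{-w^2},
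\]
and the first claim follows from \eqref{eq:step}.

Now let $y\in A_Q^*$ and $|y'-y|<2$. Then $\zeta_i(y')\ge5-w_2$ for $i\in Q_y$, while $\widetilde w(Q_y)\ge w_2-2$. Given $\hat\X_Q=y'$, the field $(\X_i-\mu_iy')_{i\in Q}$ consists of $k$ independent copies of $\widetilde X$, and the event $\{\X_i\in A_i\}$ has conditional probability $\Phi(\zeta_i(y')/s_i)$. We apply Lemma~\ref{lem:neeman} to $(\widetilde X_i/s_i)_{i\in Q_y}$ and obtain
\[
  \P\big(\X_i\notin A_i\text{ for all }i\in Q\,\big|\,\hat\X_Q=y'\big)
  \le\P\Big(\max_{i\in Q_y}\widetilde X_i\le w_2-5\Big)\le e^{-9/(4\rho^2)} .
\]
Integration over $y'$ proves the second claim.
\end{proof}

\subsection{Proof of main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By increasing $C$ we may assume that $w$ is large in terms of $\eps$.

Suppose first that all variances equal one, and put $h=(1-\eps/2)w$. By \eqref{eq:hyp}, $\gamma_k(A_i)\ge\Phi(-h)$, and after shrinking the sets we may assume equality. Apply Lemma~\ref{lem:clusters}. For large $w$, part (iii) gives
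\begin{equation}\label{eq:room}
  h-w_2+12\ \le\ w_1-\eps w/4 .
\end{equation}

If $w_2<8$, then $h\le w_1-\eps w/4$. We discard all indices except those of the centres and apply Proposition~\ref{prop:sep} with $W=w$ and $\eps/4$ in place of $\eps$. This proves the claim.

If $w_2\ge8$, take the sets $A_Q^*$ from Lemma~\ref{lem:thick} and define
\[
  \psi_Q(y)=2w-(3w+3)\dist(y,A_Q^*).
\]
By \eqref{eq:step},
\[
  \E\,\Phi(\psi_Q(Z))\ge\gamma_k(A_Q^*)-\Phi(-2w)\ge\Phi(w_2-h-11).
\]
The field $(\hat X_Q)_{Q\in\mathcal Q}$ has unit variances and expected maximum $\sqrt{1-\rho^2}\,w_1\in[w_1-1,w]$. By \eqref{eq:room}, Theorem~\ref{thm:comp} applies to it with $W=w$, with $h-w_2+11$ in place of $h$, and with $\eps/4$ in place of $\eps$. Outside an event of probability at most $Ce^{-cw^2}$, part (a) yields a cluster $Q$ with $\psi_Q(\hat\X_Q)\ge-w-3$, that is, with $\dist(\hat\X_Q,A_Q^*)\le1$. By Lemma~\ref{lem:thick} and a union bound,
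\[
  \P(\X_i\notin A_i\text{ for all }i)\le Ce^{-cw^2}+e^{1/\rho^2}e^{-2/\rho^2}\le Ce^{-cw^2}+e^{-w^4}.
\]
This settles the case of unit variances.

For general variances let $\kappa=1-\eps/8$, and consider those sets
\[
  V_l=\{i:\kappa^{l+1}<\sigma_i\le\kappa^l\},\qquad l\ge0,
\]
that are non-empty. Since $\E|\max_{V_l}X-w(V_l)|\le\kappa^l$, there is an $l$ with $w(V_l)\ge w-8/\eps$. For large $w$, the normalised field on $V_l$ has expected maximum
\[
  w':=\E\max_{i\in V_l}\frac{X_i}{\sigma_i}\ \ge\ \E\max_{i\in V_l}\frac{X_i^+}{\sigma_i}-1\ \ge\ \kappa^{-l}w(V_l)-1\ \ge\ \kappa^{1-l}w .
\]
Hence $w'\ge w/2$, and for $i\in V_l$,
\[
  (1-\eps)\frac{w^2}{\sigma_i^2}\le(1-\eps)\kappa^{-4}w'^2\le(1-\eps/2)\,w'^2 .
\]
The result for unit variances, applied to $(X_i/\sigma_i)_{i\in V_l}$ and the sets $A_i/\sigma_i$ with $\eps/2$ in place of $\eps$, completes the proof.
\end{proof}

\subsection{Proofs of the corollaries}

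In both proofs we may again assume that $w$ is large in terms of $\eps$.

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Define $s\in[0,w]$ by $s^2=(1-\eps)w^2+2\log\gamma_k(A)$. The set $A\times[s+2,\infty)\subset\R^{k+1}$ has Gaussian measure at least
\[
  \gamma_k(A)\varphi(s+3)\ge e^{-(1-\eps)w^2/2-3w-6}\ge e^{-(1-\eps/2)w^2/2}.
\]
Let $X^{k+1}$ be a further independent copy of $X$. By Theorem~\ref{thm:main}, the event that no $i\in S_A$ has $X_i^{k+1}\ge s+2$ has probability at most $Ce^{-cw^2}$. If $S_A=\emptyset$ or $w(S_A)<s$, then by \eqref{eq:conc} this event has conditional probability at least $\frac34$ given $\X$. This proves the bound on $w(S_A)$. The bound on $|S_A|$ follows from $w(S)\le\sqrt{2\log|S|}$. For the last statement, let $\eps\downarrow0$ to get the lower bound, and use $\E|S_A|=N\gamma_k(A)$ and Markov's inequality for the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dm}]
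For (i), put $\kappa=((1-\eps)w^2-|a|^2)/(2k)\ge1$, $s=e^{1-\kappa}\le1$ and $H=[-s,s]^k$. Then $\gamma_k(H)\ge(2s\varphi(1))^k\ge e^{-\kappa k}$. Since $H$ is symmetric and convex, the Cameron--Martin formula and Jensen's inequality give, for $\sigma\in(0,1]$,
\[
  \P(\sigma Z\in a+H)\ge e^{-|a|^2/(2\sigma^2)}\gamma_k(H/\sigma)\ge e^{-|a|^2/(2\sigma^2)}e^{-\kappa k}\ge e^{-(1-\eps)w^2/(2\sigma^2)} .
\]
Choose a finite subset of $T\setminus\{0\}$ with width at least $w-2$. Theorem~\ref{thm:main}, applied to it with the target $a+H$ and with $\eps/2$ in place of $\eps$, proves (i).

For (ii), let $c$ be the constant obtained in (i), let $b=\min\{c/6,\eps(1-\eps)/2\}$, and put $\delta=e^{-bw^2/k}$. The ball of radius $(1-\eps)w$ contains a $\delta w$-net with at most $(3/\delta)^k\le e^{3bw^2}$ points. Each net point $a$ satisfies $(1-\eps)w^2-|a|^2\ge2bw^2\ge2k$. By (i) and a union bound, with probability at least $1-Ce^{-cw^2/2}$ every net point is within Euclidean distance $e\delta\sqrt k\le3\delta w$ of $GT$. The triangle inequality gives the claim.
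\end{proof}

\end{document}
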